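# Collaborative Distributed Hypothesis Testing by Rejection Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two statisticians observe the two components of a memoryless source and must choose between two joint laws after a rate-limited conversation. Katz, Piantanida and Debbah established a feasible Type II error exponent for this problem, for general hypotheses and any finite number of rounds. A short proof of their result is given. Rejection sampling produces a random code whose probability of accepting any given pair of observations is exactly a constant times that of a memoryless test. Both error probabilities follow from this one identity, with no covering lemma, Markov lemma or type counting. Their optimality theorems for testing against independence and for zero rate also receive short, self-contained proofs. An appendix shows that the exponent for testing against independence does not depend on the Type I constraint, contrary to their conjecture.

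## 1. Introduction

A binary hypothesis test can err in two ways. It may reject a true null hypothesis $H_0$ (Type I, probability $\alpha_n$), or accept $H_0$ when the alternative $H_1$ holds (Type II, probability $\beta_n$). When $n$ independent samples are available in one place and $\alpha_n\le\epsilon$, Stein's lemma gives the best exponential decay of $\beta_n$. In the collaborative problem, each sample is split between two nodes, which may exchange a total of $R$ bits per sample.

The main result of Katz, Piantanida and Debbah [10] is a feasible exponent for this problem under general hypotheses. Their proof handles the two errors separately. The Type I analysis uses the covering lemma, the conditional typicality lemma and a generalized Markov lemma. The Type II analysis counts codewords and source sequences of each joint type, and then rearranges the resulting entropies into a divergence.

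That divergence has a direct meaning. If communication were free, the nodes could generate the auxiliary variables letter by letter, and each could check its own view for typicality. Everything would be i.i.d., and the divergence is Sanov's exponent for this test. We show that the test can be compressed to the required rate in a way that only multiplies its acceptance probability by a constant close to one. The constant does not depend on the observations, so the same calculation serves under both hypotheses and for any number of rounds.

Section 2 gives the model and two short lemmas. Sections 3 and 4 prove the main result, for one round and for $K$ rounds. Sections 5 and 6 prove the two optimality theorems of [10], on testing against independence and on zero rate. The Appendix contains a strengthening that is not used elsewhere. We assume only textbook properties of entropy and divergence, and the inequalities of Markov, Chebyshev and Pinsker.

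### 1.1. Summary of related works

The one-way problem was studied by Ahlswede and Csiszár [1] and by Han [7], whose exponent and counting argument are extended in [10]. Wu and Watanabe [18] review later developments and identify further cases in which Han's exponent is optimal.

Rejection sampling is due to von Neumann [17]. It is a standard way to compress messages and protocols, with or without an abort symbol [3, 8, 11], and Lemma 2 is a version of that device. The likelihood encoder [15] follows the related principle of comparing a code with an idealized distribution. Its usual guarantee, closeness in total variation under $H_0$, does not control an exponentially small probability under $H_1$. What we add is the use of an exact, pointwise identity, which removes the separate Type II analysis of the code. The argument in Lemma 1 is Csiszár's [4].

Interactive testing against independence was introduced by Xiang and Kim, for one round [19] and then for several [20]. The one-round converse was repaired in [10], using auxiliary variables that go back to Kaspi [9]. We use the same variables, and verify their Markov chains by the embedding argument of Barak, Braverman, Chen and Rao [2]. The multi-letter bound (9) and closely related tensorization arguments are known; see [5, 12, 20]. Section 5 shortens this line of proof, dispensing with the Csiszár sum identity and the Fourier–Motzkin elimination used in [10].

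The zero-rate converse in [10] follows Shalaby and Papamarcou [14] in combining the blowing-up lemma with type counting. We keep their reduction to one rectangle and replace the rest by a sequential coupling, a technique due to Marton [13]. Related couplings appear in [18]. The Appendix applies the change-of-measure method of Tyagi and Watanabe [16], with approximate Markov chains as in Hamad, Wigger and Sarkiss [6].

## 2. Statistical Model and Preliminaries

### 2.1. Notation

Alphabets are finite and logarithms have base 2. Boldface denotes sequences of length $n$. We write $X_{<i}=(X_1,\dots,X_{i-1})$ and $Y_{>i}=(Y_{i+1},\dots,Y_n)$.

Two elementary facts are used repeatedly. First,
$$
D(\mu\|\nu)\ge-\log\nu(\mathcal A)\quad\text{if }\mu(\mathcal A)=1,\qquad\text{with equality for }\mu=\nu(\cdot|\mathcal A). \tag{1}
$$
Second, let $\mu$ be a law on sequences and $\bar\mu$ the average of its $n$ one-letter marginals. Then $H(\mu)\le nH(\bar\mu)$, and hence
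$$
D(\mu\|\nu^n)\ge nD(\bar\mu\|\nu). \tag{2}
$$

### 2.2. Statistical model and problem statement

Node $A$ observes $\mathbf X$ and node $B$ observes $\mathbf Y$. The pairs $(X_i,Y_i)$ are i.i.d., with law $P_{XY}$ under $H_0$ and $Q_{XY}$ under $H_1$. The nodes speak in turn. To refer to the speaker's observation, put $Z_k=X$ for odd $k$ and $Z_k=Y$ for even $k$.

**Definition 1 (Codes).** A *$K$-round code* has a transcript $\Pi=(\Pi_1,\dots,\Pi_{2K})$, where $\Pi_k\in\{1,\dots,N_k\}$ is a deterministic function of $(\mathbf Z_k,\Pi_{<k})$. Its decision is a function of $(\mathbf X,\Pi)$, and its rate is $\frac1n\sum_k\log N_k$.

An exponent $E$ is *feasible* for $(R,\epsilon)$ if, for every $\gamma>0$ and all large $n$, some code has rate at most $R+\gamma$, $\alpha_n\le\epsilon$ and $\beta_n\le2^{-n(E-\gamma)}$. The supremum of the feasible exponents is denoted by $\theta_K(R,\epsilon)$.

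Given the earlier messages, each message constrains only the speaker's sequence. Hence the pairs $(\mathbf x,\mathbf y)$ that produce a given value of $\Pi_{\le k}$ form a *rectangle*, that is, a product set.

**Definition 2 (Test channels).** A *$K$-round test channel* generates $W=(W_1,\dots,W_{2K})$ from $(X,Y)$ through a kernel
$$
T(w|x,y)=\prod_{k=1}^{2K}T_k(w_k|w_{<k},z_k).
$$
This expresses the Markov chains $W_k-(W_{<k},Z_k)-Z_{k+1}$. Put $P=P_{XY}T$ and $Q=Q_{XY}T$. Information quantities are computed under $P$ unless marked otherwise. Define
$$
r(W)=\sum_{k}I(W_k;Z_k|W_{<k})=I(W;XY),\qquad d(W)=\min_{\tilde P\in\mathscr L}D(\tilde P\|Q),
$$
where $\mathscr L=\{\tilde P_{WXY}:\tilde P_{WX}=P_{WX},\ \tilde P_{WY}=P_{WY}\}$.

In the notation of [10], $W=(U_{[1]},V_{[1]},\dots,U_{[K]},V_{[K]})$ and $Q$ is the law of the barred variables. The auxiliary alphabets have arbitrary finite size, so we write suprema over test channels. No assumption is made on supports, and $d(W)=\infty$ is allowed.

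### 2.3. Two lemmas

Fix a test channel and put $\delta=n^{-1/3}$. Call a tuple of sequences *typical* if its joint type $\hat p$ and the corresponding marginal $p$ of $P$ satisfy $|\hat p-p|\le\delta p$ in every entry. Any sub-tuple of a typical tuple is typical. The uncompressed test accepts on the set
$$
\mathcal A_n=\{(\mathbf w,\mathbf x,\mathbf y):(\mathbf w,\mathbf x)\text{ and }(\mathbf w,\mathbf y)\text{ are typical}\}.
$$

**Lemma 1 (The uncompressed test).** *We have $P^n(\mathcal A_n)\to1$ and $\liminf_n-\frac1n\log Q^n(\mathcal A_n)\ge d(W)$.*

*Proof.* The first claim follows from Chebyshev's inequality. For the second, consider those $n$ with $Q^n(\mathcal A_n)>0$, and let $\mu_n=Q^n(\cdot|\mathcal A_n)$. By (1) and (2),
$$
-\tfrac1n\log Q^n(\mathcal A_n)\ge D(\bar\mu_n\|Q).
$$
Since $\bar\mu_n$ is an average of joint types of elements of $\mathcal A_n$, every limit point of $(\bar\mu_n)$ lies in $\mathscr L$. The claim follows by compactness and lower semicontinuity of $D(\cdot\|Q)$. ∎

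**Lemma 2 (Rejection sampling).** *Let $q$ be a law on a finite set $\mathcal S$, and let $\lambda>0$. Suppose that, for every $z$ in a finite set $\mathcal Z$,*
$$
0\le t(s|z)\le\lambda q(s)\quad(s\in\mathcal S),\qquad\sum_st(s|z)\le1 .
$$
*Then there is a random map $F:\mathcal Z\to\mathcal S\cup\{*\}$, each realization of which takes at most $M=\lceil n(\lambda+1)\rceil$ values in $\mathcal S$, such that*
$$
\Pr\{F(z)=s\}=c\,t(s|z)\qquad(z\in\mathcal Z,\ s\in\mathcal S).
$$
*Here $c=1-\left(1-\frac1{\lambda+1}\right)^M\ge1-e^{-n}$.*

*Proof.* Cut an interval of length $\lambda+1$ into a piece of length $\lambda q(s)$ labelled $s$, for each $s$, and a piece of length $1$ labelled $*$. For each $z$, fix a set $G_z$ consisting of a subinterval of length $t(s|z)$ of each piece $s$, and one of length $1-\sum_st(s|z)$ of the piece $*$. Every $G_z$ has total length $1$.

Draw $M$ independent uniform points in the interval. Let $F(z)$ be the label of the first point that falls in $G_z$, or $*$ if none does. Some point falls in $G_z$ with probability $c$. Given this, the first such point is uniform on $G_z$. ∎

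## 3. Collaborative Hypothesis Testing with One Round

For one round we write $W=(U,V)$, so that $U-X-Y$ and $V-(U,Y)-X$.

**Proposition 1** ([10, Section 3]). *If $I(U;X)+I(V;Y|U)\le R$, then for every $0<\epsilon<1$,*
$$
\theta_1(R,\epsilon)\ \ge\ \min_{\tilde P_{UVX}=P_{UVX},\ \tilde P_{UVY}=P_{UVY}}D(\tilde P_{UVXY}\|Q_{UVXY}).
$$

*Proof.* Restrict the two memoryless kernels to typical sequences:
$$
\begin{aligned}
t_1(\mathbf u|\mathbf x)&=T_1^n(\mathbf u|\mathbf x)\,\mathbb 1\{(\mathbf u,\mathbf x)\text{ typical}\},\\
t_2(\mathbf v|\mathbf u,\mathbf y)&=T_2^n(\mathbf v|\mathbf u,\mathbf y)\,\mathbb 1\{(\mathbf u,\mathbf v,\mathbf y)\text{ typical}\}.
\end{aligned}
$$
On typical sequences, the empirical means of $\log(T_1/P_U)$ and $\log(T_2/P_{V|U})$ are within $O(\delta)$ of their expectations. Therefore $t_1\le\lambda_1P_U^n$ and $t_2\le\lambda_2P_{V|U}^n$, for constants
$$
\lambda_1=2^{n(I(U;X)+O(\delta))},\qquad\lambda_2=2^{n(I(V;Y|U)+O(\delta))}. \tag{3}
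$$

*Codebook generation.* Using Lemma 2, draw a map $F$ for $(t_1,P_U^n,\lambda_1)$. Independently, for each $\mathbf u$, draw a map $F_{\mathbf u}$ for $(t_2(\cdot|\mathbf u,\cdot),P_{V|U}^n(\cdot|\mathbf u),\lambda_2)$. The ranges of these maps are the codebooks.

*Encoding and decision mappings.* Node $A$ sends the index of $\mathbf u=F(\mathbf x)$ in the range of $F$. Node $B$ returns the index of $\mathbf v=F_{\mathbf u}(\mathbf y)$ in the range of $F_{\mathbf u}$, or returns $*$ if it received $*$. Node $A$ accepts $H_0$ if no $*$ occurred and $(\mathbf u,\mathbf v,\mathbf x)$ is typical. By (3), every realization of the maps is a deterministic code of rate at most $R+o(1)$.

*Analysis of $\alpha_n$ and $\beta_n$.* Fix any $(\mathbf x,\mathbf y)$. The exchange produces $(\mathbf u,\mathbf v)$ with probability $c\,t_1(\mathbf u|\mathbf x)\,t_2(\mathbf v|\mathbf u,\mathbf y)$, where $c\to1$ is the product of the two constants from Lemma 2. The indicators in $t_1$ and $t_2$, together with the final check, say exactly that $(\mathbf w,\mathbf x,\mathbf y)\in\mathcal A_n$. Hence
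$$
\Pr\{\text{the code accepts }(\mathbf x,\mathbf y)\}=c\sum_{\mathbf w}T^n(\mathbf w|\mathbf x,\mathbf y)\,\mathbb 1\{(\mathbf w,\mathbf x,\mathbf y)\in\mathcal A_n\}. \tag{4}
$$
Averaging (4) under the two hypotheses gives
$$
\mathbb E\,\alpha_n=1-c\,P^n(\mathcal A_n),\qquad\mathbb E\,\beta_n=c\,Q^n(\mathcal A_n). \tag{5}
$$
By Lemma 1 and Markov's inequality, $\Pr\{\alpha_n>\epsilon\}\to0$ and $\Pr\{\beta_n>2Q^n(\mathcal A_n)\}\le\frac12$. For all large $n$, some realization therefore has $\alpha_n\le\epsilon$ and $\beta_n\le2Q^n(\mathcal A_n)$. Lemma 1 now gives the exponent. ∎

## 4. Collaborative Hypothesis Testing with Multiple Rounds

Each additional message contributes one more factor to the product that led to (4).

**Proposition 2** ([10, Section 4]). *For all $K\ge1$, $R\ge0$ and $0<\epsilon<1$,*
$$
\theta_K(R,\epsilon)\ge\sup\{d(W):W\text{ a }K\text{-round test channel},\ r(W)\le R\}.
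$$

*Proof.* For $k=1,\dots,2K$, let
$$
t_k(\mathbf w_k|\mathbf w_{<k},\mathbf z_k)=T_k^n(\mathbf w_k|\mathbf w_{<k},\mathbf z_k)\,\mathbb 1\{(\mathbf w_{\le k},\mathbf z_k)\text{ typical}\}.
$$
As in (3), $t_k\le\lambda_kP^n_{W_k|W_{<k}}$ with $\lambda_k=2^{n(I(W_k;Z_k|W_{<k})+O(\delta))}$. For every $k$ and every history $\mathbf w_{<k}$, draw an independent map $F_{k,\mathbf w_{<k}}$ from Lemma 2. Its constant $c_k$ depends only on $n$ and $\lambda_k$.

The $k$th message is the index of $\mathbf w_k=F_{k,\mathbf w_{<k}}(\mathbf z_k)$ in the range of that map. After a $*$, all messages are $*$. Node $A$ accepts if no $*$ occurred and $(\mathbf w,\mathbf x)$ is typical. The rate is at most $r(W)+o(1)$.

On input $(\mathbf x,\mathbf y)$, the exchange produces $\mathbf w$ with probability $\prod_kc_kt_k$. The indicator in $t_{2K}$ and the final check together define $\mathcal A_n$, and they imply all the other indicators. Thus (4) and (5) hold with $c=\prod_kc_k\to1$. Markov's inequality and Lemma 1 finish the proof as before. ∎

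**Remark 1.** In [10, Section 4], the rate of $V_{[k]}$ is printed with conditioning on $U_{[1:k-1]}V_{[1:k-2]}$. We read this as the full history $U_{[1:k]}V_{[1:k-1]}$, in agreement with the one-round statement there. The printed indices cannot be intended: for binary $Y$, an independent fair bit $U$ and $V=Y\oplus U$ would disclose $Y$ at rate zero.

## 5. Collaborative Testing Against Independence

Suppose now that $Q_{XY}=P_XP_Y$. Define
$$
E_K(R)=\sup_{r(W)\le R}\ \sum_{k=1}^{2K}I(W_k;Z_{k+1}|W_{<k}).
$$
For $K=1$, this is the supremum of $I(U;Y)+I(V;X|U)$ subject to $I(U;X)+I(V;Y|U)\le R$.

**Theorem 1** ([10, Section 5] for $K=1$; see also [20]). *For all $K\ge1$ and $R\ge0$,*
$$
\lim_{\epsilon\to0}\theta_K(R,\epsilon)=E_K(R).
$$

### 5.1. Proof of Theorem 1

For any triple $(W,X,Y)$, put
$$
e=I(X;Y)-I(X;Y|W),\qquad\ell=I(W;X|Y)+I(W;Y|X). \tag{6}
$$
Expanding into entropies shows that $e+\ell=I(W;XY)$. For a test channel, the $k$th Markov chain gives
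$$
I(X;Y|W_{<k})=I(W_kZ_k;Z_{k+1}|W_{<k})=I(W_k;Z_{k+1}|W_{<k})+I(X;Y|W_{\le k}).
$$
So the sum in the definition of $E_K(R)$ telescopes to $e$.

Moreover, every $K$-round test channel, whatever its rate, satisfies
$$
\min\{e,\ R-\ell\}\le E_K(R). \tag{7}
$$
This is clear if $e+\ell\le R$. Otherwise, use the channel with probability $p=R/(e+\ell)$ and send constants with probability $1-p$, including the coin in $W_1$. The new channel has rate $R$ and value $pe=R-p\ell\ge R-\ell$.

*Feasibility.* Here $Q(w,x,y)$ is a function of $(w,x)$ times a function of $(w,y)$, so $X-W-Y$ holds under $Q$. Also $D(P\|Q)=I(X;Y)$ is finite. For every $\tilde P\in\mathscr L$, it follows that
$$
D(\tilde P\|Q)-I_{\tilde P}(X;Y|W)=D(P_{WX}\|Q_{WX})+D(P_{WY}\|Q_{WY})-D(P_W\|Q_W). \tag{8}
$$
The right side does not depend on $\tilde P$, and the choice $\tilde P=P$ shows that it equals $e$. Thus $d(W)\ge e$, and Proposition 2 gives $\theta_K(R,\epsilon)\ge E_K(R)$.

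*Weak unfeasibility.* Take a code of rate at most $R+\gamma$ with $\alpha_n\le\epsilon$. Let $P$ and $Q$ denote the laws it induces under $H_0$ and $H_1$. Let $e_n$ and $\ell_n$ be the quantities (6) for $(\Pi,\mathbf X,\mathbf Y)$, so that $e_n+\ell_n=H(\Pi)\le n(R+\gamma)$.

Under $H_1$, conditioning on a rectangle leaves $\mathbf X$ and $\mathbf Y$ independent, so $Q_{\mathbf Y|\Pi\mathbf X}=Q_{\mathbf Y|\Pi}$. Data processing and the chain rule give
$$
\begin{aligned}
(1-\epsilon)\log\frac1{\beta_n}-1&\le D(P_{\Pi\mathbf X}\|Q_{\Pi\mathbf X})\\
&=I(\mathbf X;\mathbf Y)-D(P_{\mathbf Y|\Pi\mathbf X}\|Q_{\mathbf Y|\Pi}\,|\,P_{\Pi\mathbf X})\ \le\ e_n .
\end{aligned}\tag{9}
$$

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of the observations. Set
$$
(X,Y)=(X_J,Y_J),\quad S=(J,X_{<J},Y_{>J}),\quad W_1=(S,\Pi_1),\quad W_k=\Pi_k\ \ (k\ge2).
$$
We check that $W$ is a test channel. The pair $(X,Y)$ has law $P_{XY}$ and is independent of $S$. Given $(S,X,Y)$, the unknown letters $X_{>J}$ and $Y_{<J}$ belong to different samples. So $(\mathbf X,\mathbf Y)$ has a product law, whose first factor depends only on $(S,X)$ and whose second depends only on $(S,Y)$. Conditioning further on $\Pi_{<k}$ restricts each factor to one side of a rectangle. Hence
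$$
\mathbf Z_k-(S,\Pi_{<k},Z_k)-Z_{k+1}. \tag{10}
$$
Since $\Pi_k$ is a function of $(\mathbf Z_k,\Pi_{<k})$, the chains of Definition 2 follow.

Now apply the chain rule. Keep only the diagonal terms in the first line below, and drop some conditioning in the other two:
$$
\begin{aligned}
I(\mathbf X;\mathbf Y|\Pi)&=\textstyle\sum_{i,j}I(X_i;Y_j|\Pi X_{<i}Y_{>j})\ \ge\ nI(X;Y|W),\\
H(\mathbf X|\Pi\mathbf Y)&=\textstyle\sum_iH(X_i|\Pi\mathbf YX_{<i})\ \le\ nH(X|WY),\\
H(\mathbf Y|\Pi\mathbf X)&=\textstyle\sum_iH(Y_i|\Pi\mathbf XY_{>i})\ \le\ nH(Y|WX).
\end{aligned}\tag{11}
$$
As the source is memoryless, these give $e_n\le ne$ and $\ell_n\ge n\ell$. By (7),
$$
e_n/n\le\min\{e,\ R+\gamma-\ell\}\le E_K(R)+\gamma .
$$
Together with (9), this yields $\theta_K(R,\epsilon)\le E_K(R)/(1-\epsilon)$. Let $\epsilon\to0$. ∎

## 6. Collaborative Hypothesis Testing with Zero Rate

We return to general hypotheses and allow only a sublinear number of bits.

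**Theorem 2** ([10, Section 6]). *Let $P_{XY}$ and $Q_{XY}$ have full support, let $0<\epsilon<1$, and let $1\le b_n=o(n)$. Let $\beta_n^*$ be the least Type II error probability among $K$-round codes with $\sum_k\log N_k\le b_n$ and $\alpha_n\le\epsilon$. Then*
$$
\lim_{n\to\infty}-\frac1n\log\beta_n^*=E^*:=\min_{\tilde P_X=P_X,\ \tilde P_Y=P_Y}D(\tilde P_{XY}\|Q_{XY}).
$$

*Proof. Feasibility.* Node $B$ sends one bit saying whether $\mathbf y$ is typical. Node $A$ accepts if both sequences are typical. Apply Lemma 1 with $W$ constant.

*Strong unfeasibility.* Let $L=\max_{x,y}\log(1/Q_{XY}(x,y))$, so that $D(\cdot\|Q_{XY})\le L$. Fix $0<\tau<1$. We claim that, for some constant $C_\tau$, any laws $p$ on $\mathcal X$ and $q$ on $\mathcal Y$ have a coupling $\pi_{p,q}$ with
$$
D(\pi_{p,q}\|Q_{XY})\le E^*+\tau L+C_\tau\big[D(p\|P_X)+D(q\|P_Y)\big]. \tag{12}
$$
Suppose first that $p=(1-\tau)P_X+\tau p'$ and $q=(1-\tau)P_Y+\tau q'$ for some laws $p'$ and $q'$. Take $\pi_{p,q}=(1-\tau)\pi^*+\tau\,p'\times q'$, where $\pi^*$ attains $E^*$, and use convexity. Otherwise, some entry of $p$ or $q$ is less than $1-\tau$ times the corresponding entry of $P_X$ or $P_Y$. By Pinsker's inequality, the bracket in (12) is then at least some $\eta_\tau>0$, and $p\times q$ works with $C_\tau=L/\eta_\tau$.

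The acceptance region of a code is a union of at most $2^{b_n}$ rectangles, one for each transcript. One of them, $\mathcal C\times\mathcal F$, has probability at least $(1-\epsilon)2^{-b_n}$ under $H_0$. Put $\mu=P_X^n(\cdot|\mathcal C)$ and $\nu=P_Y^n(\cdot|\mathcal F)$. By (1), both $D(\mu\|P_X^n)$ and $D(\nu\|P_Y^n)$ are at most $b_n-\log(1-\epsilon)=o(n)$.

Build a joint law $\pi$ one letter at a time. Given the past, draw $(X_i,Y_i)$ from $\pi_{p,q}$, with $p=\mu(\cdot|X_{<i})$ and $q=\nu(\cdot|Y_{<i})$. The marginals of $\pi$ are $\mu$ and $\nu$, so $\pi(\mathcal C\times\mathcal F)=1$. By (1), the chain rule and (12),
$$
-\log\beta_n\le-\log Q_{XY}^n(\mathcal C\times\mathcal F)\le D(\pi\|Q_{XY}^n)\le n(E^*+\tau L)+C_\tau\big[D(\mu\|P_X^n)+D(\nu\|P_Y^n)\big].
$$
Divide by $n$, let $n\to\infty$, and then let $\tau\to0$. ∎

## Appendix. Strong Unfeasibility for Testing Against Independence

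It is conjectured in [10, Remark 3] that the limit $\epsilon\to0$ cannot be removed from Theorem 1. We show that it can.

**Theorem 3.** *If $Q_{XY}=P_XP_Y$, then $\theta_K(R,\epsilon)=E_K(R)$ for all $K\ge1$, $R\ge0$ and $0<\epsilon<1$.*

*Proof.* Feasibility was shown in Section 5. Keep the code and the variables of the weak unfeasibility proof. Let $\tilde P$ be their law under $H_0$ conditioned on acceptance, and mark quantities computed under $\tilde P$ with a tilde. The index $J$ remains uniform and independent of the observations. With $\kappa=-\log(1-\epsilon)$, facts (1) and (2) give
$$
D(\tilde P_{\mathbf{XY}}\|P_{XY}^n)\le\kappa,\qquad D(\tilde P_{XY}\|P_{XY})\le\kappa/n .
$$

*The bounds of Section 5 persist.* By (1) and the chain rule as in (9),
$$
-\log\beta_n\le D(\tilde P_{\Pi\mathbf X}\|Q_{\Pi\mathbf X})\le D(\tilde P_{\mathbf{XY}}\|P_X^nP_Y^n)-\tilde I(\mathbf X;\mathbf Y|\Pi)\le\tilde e_n+2\kappa .
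$$
Next,
$$
\tilde H(\mathbf{XY})-n\tilde H(XY)=nD(\tilde P_{XY}\|P_{XY})-D(\tilde P_{\mathbf{XY}}\|P_{XY}^n)\in[-\kappa,0],
$$
and likewise for $\mathbf X$ alone and for $\mathbf Y$ alone. The inequalities (11) hold for any law of $(\Pi,\mathbf X,\mathbf Y)$. Hence $\tilde e_n\le n\tilde e+O(1)$ and $\tilde\ell_n\ge n\tilde\ell-O(1)$. Since $\tilde e_n+\tilde\ell_n\le n(R+\gamma)$, we obtain
$$
-\tfrac1n\log\beta_n\le\min\{\tilde e,\ R+\gamma-\tilde\ell\}+o(1). \tag{13}
$$

*The Markov chains nearly hold.* Let $k$ be odd. By (10), we have $P_{Y|\mathbf XS\Pi_{<k}}=P_{Y|XW_{<k}}$. For $k=1$, this also uses the independence of $S$ and $(X,Y)$ under $P$. Applying the chain rule in the order $Y_n,\dots,Y_1$ gives
$$
\begin{aligned}
\kappa&\ge D(\tilde P_{\mathbf Y|\mathbf X\Pi_{<k}}\|P_{\mathbf Y|\mathbf X\Pi_{<k}}\,|\,\tilde P)\\
&=nD(\tilde P_{Y|\mathbf XS\Pi_{<k}}\|P_{Y|XW_{<k}}\,|\,\tilde P)\ \ge\ n\tilde I(W_k;Y|XW_{<k}).
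\end{aligned}
$$
The last step holds because $(X,W_{\le k})$ is a function of $(\mathbf X,S,\Pi_{<k})$. For even $k$, exchange the roles of the nodes and use the order $X_1,\dots,X_n$.

Define a test channel by $T_k'=\tilde P_{W_k|W_{<k}Z_k}$, chosen arbitrarily on null conditioning events, and let $P'=P_{XY}T'$. Then
$$
D(\tilde P_{WXY}\|P')=D(\tilde P_{XY}\|P_{XY})+\sum_k\tilde I(W_k;Z_{k+1}|W_{<k}Z_k)\le(2K+1)\kappa/n .
$$

*Conclusion.* By the chain rule and Pinsker's inequality, both
$$
\|\tilde P_W-P'_W\|_1\qquad\text{and}\qquad\sum_w\tilde P_W(w)\,\|\tilde P_{XY|W=w}-P'_{XY|W=w}\|_1
$$
tend to zero. Entropy is bounded and uniformly continuous on the fixed simplex of laws on $\mathcal X\times\mathcal Y$. So each of $H(X|W)$, $H(Y|W)$ and $H(XY|W)$ differs by $o(1)$ between $\tilde P$ and $P'$, however large the alphabet of $W$ is. The same holds for the unconditional entropies.

Thus $\tilde e$ and $\tilde\ell$ are within $o(1)$ of their values for the test channel $T'$. Applying (7) to $T'$ in (13) gives $-\frac1n\log\beta_n\le E_K(R)+\gamma+o(1)$. Since $\gamma>0$ is arbitrary, the theorem follows. ∎

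## References

1. Ahlswede, R. and Csiszár, I. (1986). Hypothesis testing with communication constraints. *IEEE Trans. Inform. Theory* **32**, 533–542.
2. Barak, B., Braverman, M., Chen, X. and Rao, A. (2013). How to compress interactive communication. *SIAM J. Comput.* **42**.
3. Braverman, M. and Rao, A. (2014). Information equals amortized communication. *IEEE Trans. Inform. Theory* **60**.
4. Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* **12**, 768–793.
5. Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. arXiv:1901.09100.
6. Hamad, M., Wigger, M. and Sarkiss, M. (2023). Strong converses using typical changes of measures and asymptotic Markov chains. arXiv:2301.06289.
7. Han, T. S. (1987). Hypothesis testing with multiterminal data compression. *IEEE Trans. Inform. Theory* **33**, 759–772.
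8. Harsha, P., Jain, R., McAllester, D. and Radhakrishnan, J. (2010). The communication complexity of correlation. *IEEE Trans. Inform. Theory* **56**.
9. Kaspi, A. (1985). Two-way source coding with a fidelity criterion. *IEEE Trans. Inform. Theory* **31**, 735–740.
10. Katz, G., Piantanida, P. and Debbah, M. (2016). Collaborative distributed hypothesis testing. arXiv:1604.01292.
11. Kerenidis, I., Laplante, S., Lerays, V., Roland, J. and Xiao, D. (2012). Lower bounds on information complexity via zero-communication protocols and applications. arXiv:1204.1505.
12. Liu, J., Cuff, P. and Verdú, S. (2017). Secret key generation with limited interaction. *IEEE Trans. Inform. Theory* **63**.
13. Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* **32**, 445–446.
14. Shalaby, H. M. H. and Papamarcou, A. (1992). Multiterminal detection with zero-rate data compression. *IEEE Trans. Inform. Theory* **38**, 254–267.
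15. Song, E. C., Cuff, P. and Poor, H. V. (2016). The likelihood encoder for lossy compression. *IEEE Trans. Inform. Theory* **62**.
16. Tyagi, H. and Watanabe, S. (2018). Strong converse using change of measure arguments. arXiv:1805.04625.
17. von Neumann, J. (1951). Various techniques used in connection with random digits. *Nat. Bur. Standards Appl. Math. Ser.* **12**, 36–38.
18. Wu, H. and Watanabe, S. (2026). Distributed hypothesis testing against dependence. arXiv:2608.24403.
19. Xiang, Y. and Kim, Y.-H. (2012). Interactive hypothesis testing with communication constraints. *Proc. 50th Allerton Conference*, 1065–1072.
20. Xiang, Y. and Kim, Y.-H. (2013). Interactive hypothesis testing against independence. *Proc. IEEE Int. Symp. Inform. Theory*.
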